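# Density Personalized Groups with One Friend of Slack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a density personalized group query, every user names an interval, and a group is feasible if each member's number of friends in the group lies in that member's interval. The query is inapproximable in general. We show that one unit of slack changes the picture. Assume that friendships are unweighted, there is no hop limit, the demands are bounded by a constant, and every interval contains at least two integers. We give randomized polynomial-time algorithms that violate no interval.

Our main theorem concerns graphs of large maximum degree $\Delta$ in which two vertices have at most $\Delta^{1-\alpha}$ common neighbors, for a fixed $\alpha>0$. If a linear relaxation has an evenly spread solution with a constant margin, then *all* vertices can be partitioned into feasible groups. In particular, every such $\Delta$-regular graph splits into $O(\Delta)$ induced subgraphs with all degrees in $\{j,j+1\}$, for fixed $j$. In such a regular graph, every user also lies in a feasible group, whatever the intervals are. Without slack, deciding whether a given user does is NP-complete. Finally, in an *arbitrary* graph of average degree at least $C\log\log\Delta$, we find a nonempty feasible group. This order of density is optimal.

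## 1 INTRODUCTION

Shen, Ko, Lee, Lee, and Yang [21] introduced the Density-Customized Social Group Query (DCSGQ), in which each user bounds her number of friends in the group from both sides. They prove that the query is inapproximable. They then give a rounding heuristic and an algorithm whose running time is exponential in the treewidth. Two basic questions remain.

i) *When can personal preferences be satisfied?* Lower bounds alone are handled by peeling, and upper bounds alone by coloring. With both, a user with a thousand friends may belong to no feasible group. The experiments in [21] rarely return empty answers, but no condition is given that guarantees a nonempty one.

ii) *When can a fractional solution be rounded without violation?* Satisfying most members is not enough, because removing an unhappy member can make her friends unhappy. The local lemma does not apply directly either, since a member of a random group misses a short interval with constant probability.

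We answer both questions for broad classes of graphs, provided that every user accepts at least two consecutive values. Throughout, the demands are bounded by a constant, edges have unit weight, and the hop limit of DCSGQ is dropped. The *codegree* of a graph is the largest number of common neighbors of two vertices. Below, $\alpha>0$ is fixed, $\gamma>0$ is a sufficiently small constant, and $\Delta$ is sufficiently large. Our contributions are as follows.

- **Everyone can be placed (Theorem 2).** Suppose that the maximum degree is at most $\Delta$ and the codegree is at most $\Delta^{1-\alpha}$. Suppose also that the edges have weights at most $\Delta^{\gamma-1}$ whose sum at each vertex lies inside its interval by a constant margin. Then the vertex set can be partitioned into feasible groups in expected polynomial time. This is an induced counterpart of the factor theorems of Lovász and Tutte.
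- **Every initiator can be served (Theorem 3).** Under the same codegree bound, if all degrees lie in $[\Delta^{1-\gamma},\Delta]$, we cover the vertices by feasible groups for *every* choice of intervals with slack. On regular graphs this gives an $O(\Delta)$-approximation for the weighted query without an initiator.
- **The slack is necessary (Theorem 1).** With exact demands, deciding whether an initiator can be served is NP-complete, even on regular graphs of arbitrarily large degree and codegree at most 4.
- **The optimal density for arbitrary graphs (Theorem 4).** Average degree $C\log\log\Delta$ suffices to find some feasible group in expected polynomial time. At a smaller order of density, none need exist.

Section 2 formulates the problem and Section 3 reviews related work. Sections 4–6 present the algorithms. Section 7 discusses tightness, and Section 8 concludes.

## 2 PROBLEM FORMULATION AND ANALYSIS

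Let $G=(V,E)$ be a simple graph with $n$ vertices. We write $N(v)$ for the set of neighbors of $v$, and $d_H(v)=|N(v)\cap H|$. Logarithms have base 2.

**Definition 1 (Profile and feasible group).** A *$k$-profile* assigns integers $0\le\underline d(v)\le\overline d(v)\le k$ to each vertex. It has *slack* if $\underline d(v)<\overline d(v)$ for all $v$. A nonempty set $H\subseteq V$ is a *feasible group* if $\underline d(v)\le d_H(v)\le\overline d(v)$ for all $v\in H$.

A feasible group of an induced subgraph is feasible in $G$. In Theorems 3 and 4 only the lower bounds need to be bounded, since we may replace $\overline d(v)$ by $\underline d(v)+1$.

**Definition 2 (Fractional factor).** Let $\eta>0$. A *$(\Delta,K,\eta)$-factor* of a graph of maximum degree at most $\Delta$ is a vector $(x_e)_{e\in E}$ with $0\le x_e\le K/\Delta$ whose *loads* $\mu(v)=\sum_{u\in N(v)}x_{uv}$ satisfy
$$\underline d(v)+\eta\le\mu(v)\le\overline d(v)-\eta\qquad\text{for all }v\in V.$$

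Such a vector can be found by linear programming if it exists. It relaxes the indicator vector of the edges inside the groups of a partition, with two extra requirements: a margin $\eta$ and small entries.

**Problem: Density Personalized Grouping.**
**Given:** a graph $G$ and a $k$-profile, where $k$ is fixed.
**Find:** a partition of $V$ into feasible groups, a feasible group containing a given initiator $v_0$, or any feasible group.

We first show that large degree and small codegree do not help an initiator when demands are exact.

**Theorem 1.** *For every odd $\Delta\ge5$, it is NP-complete to decide whether a given vertex lies in a feasible group, even if $G$ is $\Delta$-regular, has codegree at most 4, and $\underline d(v)=\overline d(v)\in\{2,3\}$ for all $v$.*

*Proof.* Membership in NP is clear. We reduce from Exact Cover by 3-Sets with each element in at most three sets [9]. The *core* consists of the element–set incidence graph and a path $p_1\cdots p_m$, where $p_i$ is joined to element $i$. Elements have demand 2. Every other core vertex has demand equal to its core degree.

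A feasible group of the core that contains $p_1$ contains the whole path and all elements. It therefore contains exactly one set through each element. Conversely, an exact cover gives such a group.

It remains to raise the core degrees, which are at most 4, to $\Delta$. Take the $\Delta$-dimensional hypercube with unit vectors $\mathbf e_i$. For $1\le j\le(\Delta-1)/2$, delete the edge in direction $\mathbf e_1$ at $\mathbf e_{2j}+\mathbf e_{2j+1}$. Join the $\Delta-1$ endpoints to a new vertex $y$, and give all vertices of this gadget demand 2. Attach copies of the gadget to the core vertices, each by one edge at $y$, until the graph is $\Delta$-regular. Endpoints of different deleted edges have Hamming distance at least 4, so the codegree is at most 4.

No feasible group contains both ends of an attaching edge, because its vertices in that gadget would induce a graph with odd degree sum. Hence the gadgets do not change the answer. □

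**Probabilistic tools.** We use two standard inequalities [16]. If $X$ is a sum of independent variables in $[0,M]$ and $\mathbb EX\le m$, then
$$\Pr[|X-\mathbb EX|\ge t]\le2\exp\bigl(-t^2/(2M(m+t))\bigr).\tag{1}$$
If $X$ is a function of at most $N$ independent variables, each of which changes it by at most $M$, then
$$\Pr[|X-\mathbb EX|\ge t]\le2\exp\bigl(-2t^2/(NM^2)\bigr).\tag{2}$$

We also use the following form of the Moser–Tardos theorem [17]. Consider polynomially many efficiently testable bad events determined by independent variables. Suppose that, for each bad event, the probabilities of the bad events sharing a variable with it (itself included) sum to at most $1/4$. Then an outcome avoiding all of them can be found in expected polynomial time.

We write *by resampling* for the special case in which, for a large parameter $D$, each bad event has probability $\exp(-D^{\Omega(1)})$ and shares variables with $D^{O(1)}$ others. Real parameters can be rounded to polynomially many bits without affecting any estimate.

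**Observation 1.** *Suppose that each of several clients has a nonempty list of options, and each option uses at most $k$ resources. Suppose that under independent uniform choices, each resource is used at most $1/(8k)$ times in expectation. Then we can choose one option per client, using no resource twice, in expected polynomial time.*

*Proof.* For each pair of clients, let the bad event be that their choices share a resource. The events involving any one client have total probability at most $1/8$, so the Moser–Tardos theorem applies. □

## 3 RELATED WORK

**Degree-constrained factors.** Lovász [15] characterized the graphs having a spanning subgraph with degrees in prescribed intervals. When all intervals have slack, parity obstructions disappear and a fractional solution suffices [10, 15]. Tutte [23] showed that every $\Delta$-regular graph has a spanning subgraph with degrees in $\{j,j+1\}$, for each $j<\Delta$. Alon, Haxell, Milojević, and Verstraëte [3] study hypergraph versions. These results may discard edges, whereas a group keeps every friendship among its members.

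**Induced subgraphs and vertex partitions.** Classical partition theorems give upper bounds [14] or lower bounds [22] on the degrees inside the parts. Alon, Krivelevich, and Sudakov [5] find large induced subgraphs whose degrees agree up to a constant factor. Treewidth-based approximation schemes for degree constraints appear in [13, 21].

**Regular subgraphs of sparse graphs.** Janzer and Sudakov [11] proved that average degree $C\log\log\Delta$ forces a regular subgraph of any fixed degree, not necessarily induced. This matches a construction of Pyber, Rödl, and Szemerédi [19]. See [7] for the dependence on the degree. Our Lemma 4 is an algorithmic version of the regularization in [11]. It uses their degree classes and their idea of sampling vertices in proportion to degree.

**Methods.** Section 4 uses the Rödl nibble [18, 20]. It finishes with reserved vertices, in the spirit of Delcourt and Postle [8], and with Alon's local lemma argument for independent transversals [1]. The repeated splitting in Section 5.2 follows [2, 4].

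**Summary.** We know of no earlier theorem that partitions these graphs into induced subgraphs with two-sided constraints of width one, even when all intervals are equal. The main new step is to turn the induced problem into a problem of selecting stars, which one unit of slack lets us solve exactly.

## 4 ALGORITHM WITH ROUNDING (STARROUND)

Our groups will consist of two kinds of vertices. A *port* has its group fixed in advance. A *center* chooses among groups in which it already has an acceptable number of neighboring ports. The difficulty is to coordinate these choices so that every port is satisfied.

**Definition 3 (Star system).** A *star system* consists of centers, ports, and a multiset of *stars*. Each star is a set of exactly one center and at most $k$ ports. A *cycle* of length $j\ge2$ consists of distinct vertices $y_1,\dots,y_j$ and distinct stars $e_1,\dots,e_j$ with $y_i,y_{i+1}\in e_i$, indices modulo $j$.

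**Algorithm 1** `StarRound`

1. Reserve a few centers, and give each port an integer target.
2. Select stars in small random batches until almost all targets are met in every neighborhood.
3. Meet the remaining targets using reserved centers.
4. Give each remaining center a star whose ports have unused slack.

**Lemma 1.** *Fix $k$ and $\eta>0$, and let $L$ be sufficiently large. Consider a star system with no cycle of length at most 5 and with a $k$-profile on its ports. Suppose that each center lies in $L\pm L^{4/5}$ stars, and each port $v$ lies in $\nu(v)L$ stars, where $\underline d(v)+\eta\le\nu(v)\le\overline d(v)-\eta$.*

*Then, in expected polynomial time, we can select exactly one star at each center so that each port $v$ lies in at least $\underline d(v)$ and at most $\overline d(v)$ selected stars.*

*Proof.* Set
$$\tau=\frac{\eta}{2k},\qquad\sigma=\frac{\tau^k}{64k^2},\qquad\varepsilon=\frac{\sigma\eta\tau^k}{16k},\qquad\lambda=L^{-1/5}.$$
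Choose $\theta>0$ small and then an integer $T$ large, so that
$$2k^3\Bigl(e^{-\theta T}+\frac{(k+1)\theta^2}{1-e^{-\theta}}\Bigr)<\varepsilon.\tag{3}$$
Hidden constants depend only on $k$ and $\eta$. Note that two vertices lie in at most one common star.

**Step 1: Labels.** Make the following choices independently. Reserve each center with probability $\sigma$. Give each port a target $t(v)\in\{\underline d(v),\overline d(v)\}$ with mean
$$m(v)=(1-\sigma)\nu(v)\in[\underline d(v)+\eta/2,\ \overline d(v)-\eta].$$
If $t(v)=\underline d(v)$, give $v$ type 1 or type 2 with equal probability. Thus each port has each type with probability at least $\tau$.

A star with a reserved center gets weight $z_e=0$. Any other star gets weight
$$z_e=\frac1L\prod_{\text{ports }v\in e}\frac{t(v)}{m(v)}=O(1/L).$$
The *load* of a vertex is the total weight of its stars. Given the label of a vertex, its stars depend on disjoint sets of labels. The expected load is then $1+O(\lambda)$ for an unreserved center, and $\nu(v)(1-\sigma)t(v)/m(v)=t(v)$ for a port. By (1) and resampling, we obtain labels with the following properties.

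- **(L1)** Unreserved centers have load $1+O(\lambda)$. Each port $v$ has load $t(v)+O(\lambda)$.
- **(L2)** Each port lies in at least $\sigma\eta\tau^kL/2$ stars whose center is reserved and whose other ports all have type 1.
- **(L3)** Each center lies in at least $\tau^kL/2$ stars whose ports all have type 2.
- **(L4)** Each port lies in at most $2\sigma kL$ stars with a reserved center.

**Step 2: Meeting almost all targets.** Split each port $v$ into $t(v)$ *slots*. Assign its stars of positive weight one at a time to its currently lightest slot. Each unreserved center is a single slot. Every star of positive weight is now a set of at most $k+1$ slots, and every slot has load $1+O(\lambda)$.

For a vertex $y$, let $\Gamma(y)$ be the set of slots of the other vertices that share a star with $y$ in the original system. Then $|\Gamma(y)|\le2k^3L$. We will select stars with pairwise disjoint slots such that
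$$\text{for every vertex }y,\text{ at most }\varepsilon L\text{ slots of }\Gamma(y)\text{ are uncovered.}\tag{4}$$

We perform $T$ rounds. Initially all slots are *live*. A star of positive weight is live while all its slots are. In each round:

- activate each live star $e$ independently with probability $\theta z_e$;
- select each activated star that shares no slot with another activated star;
- kill all slots of activated stars, and call a killed slot *wasted* if no selected star covers it;
- multiply the weight of each surviving star $e$ by $\exp(\theta(|e|-1))$.

Since $T$ is constant, the weights remain $O(1/L)$. We maintain that each live slot has load $1+O(\lambda)$ in the live stars. If a slot $s$ survives the round, its new load equals
$$\sum_{\text{live }e\ni s}z_e\exp(\theta(|e|-1))\cdot\mathbf 1[\text{no activated star other than }e\text{ meets }e\setminus\{s\}].$$
Each indicator has mean $\exp(-\theta(|e|-1))(1+O(\lambda))$. The indicators are independent, because there is no cycle of length at most 3. By (1), the sum is $1+O(\lambda)$ except with probability $\exp(-\Omega(L^{3/5}))$.

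Next fix $y$, and suppose that $\Gamma(y)$ has $N_y$ live slots before the round. Divide them into batches according to the original star $e\ni y$ that contains their vertex. Each batch has at most $k^2$ slots. Expose first the activations of the stars containing $y$. By (1), at most $\lambda L$ of these are activated, except with probability $\exp(-L^{\Omega(1)})$.

The fate of a slot depends only on its stars and the stars meeting them. As there is no cycle of length at most 5, different batches are now independent. If the star of a batch was not activated, each of its slots survives with probability $e^{-\theta}+O(\lambda)$. Such a slot is wasted only if one of its stars and another star meeting that star are both activated, which has probability at most $(k+1)\theta^2+O(\lambda)$. By (1), except with probability $\exp(-L^{\Omega(1)})$,

- at most $e^{-\theta}N_y+O(\lambda L)$ slots of $\Gamma(y)$ survive, and
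- at most $(k+1)\theta^2N_y+O(\lambda L)$ slots of $\Gamma(y)$ are wasted.

By resampling, we enforce these bounds and the load invariant in every round. An uncovered slot is either wasted or live at the end. Summing over the rounds and using (3) gives (4) for large $L$.

**Step 3: Meeting the remaining targets.** Apply Observation 1 with the uncovered port slots as clients. The options for a slot of $v$ are the stars in (L2). The resources of an option are its vertices other than $v$.

A resource $y$ can be used only by clients in $\Gamma(y)$, and it occurs in at most one option of each. By (4), its expected use is at most
$$\frac{\varepsilon L}{\sigma\eta\tau^kL/2}=\frac1{8k}.$$
Add the resulting stars to the selection. They are distinct, since their centers are. Each center now lies in at most one selected star. Each port $v$ lies in exactly $t(v)$, except that a port of type 1 may lie in $t(v)+1$.

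**Step 4: Placing the remaining centers.** Apply Observation 1 to the centers with no selected star. Their options are the stars in (L3), and the resources are the ports. By (4) and (L4), a port shares a star with at most $(\varepsilon+2\sigma k)L$ clients. Its expected use is therefore at most $2(\varepsilon+2\sigma k)/\tau^k\le1/(8k)$.

After adding these stars, each center lies in exactly one selected star, and only ports of type 2 have gained a star. Hence each port lies in $t(v)$ selected stars, or it has $t(v)=\underline d(v)$ and lies in $\underline d(v)+1\le\overline d(v)$. □

## 5 ALGORITHM ON FRACTIONAL FACTORS (GROUPPART)

`GroupPart` first splits the graph into induced subgraphs without short cycles. It then builds a star system in each and calls `StarRound`. We describe the second step first.

### 5.1 From Colors to Stars

**Lemma 2.** *Fix $k$ and $\eta>0$. Let $\Delta$ be sufficiently large and $1\le K\le\Delta^{1/(20k)}$. Suppose that $G$ has no cycle of length at most 10 and has a $(\Delta,K,\eta)$-factor $x$ for a $k$-profile. Then $V$ can be partitioned into at most $\Delta^2$ feasible groups in expected polynomial time.*

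*Proof.* Let
$$L=\Delta^{1/(40k)},\qquad q=\lceil L^2\Delta\rceil\le\Delta^2,\qquad p=\frac1{2q}.$$
The quantities $\Delta p$, $1/q$, and $K/\Delta$ are all $O(L^{-2})$.

**Ideal neighborhoods.** Let $\pi_u$ be the distribution on $\{\underline d(u),\overline d(u)\}$ with mean $\mu(u)$. For $S\subseteq N(u)$, put
$$P_u(S)=\pi_u(|S|)\,|S|!\prod_{v\in S}\frac{x_{uv}}{\mu(u)}.$$
This is the probability of obtaining $S$, without repetition, by drawing a size from $\pi_u$ and then that many independent neighbors with probabilities $x_{uv}/\mu(u)$. These probabilities are $O(K/\Delta)$, so
$$\sum_SP_u(S)=1-O(L^{-2}),\qquad\sum_{S\ni v}P_u(S)=x_{uv}\bigl(1-O(L^{-2})\bigr).\tag{5}$$

**Ports and centers.** Independently for each vertex $v$, let $\chi(v)$ equal each color $c\in\{1,\dots,q\}$ with probability $p$, and leave $v$ uncolored otherwise. A colored vertex with no neighbor of its color is a *port*. All other vertices are *centers*. Define
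$$S(u,c)=\{v\in N(u):\chi(v)=c\},\qquad y(u,c)=\frac{P_u(S(u,c))}{q\,p^{|S(u,c)|}}.$$
For every outcome, $y(u,c)=O((KL^2)^k/q)\le\Delta^{-4/5}$. Call $(u,c)$ *admissible* if $u$ is a center, $\chi(u)\ne c$, and all vertices of $S(u,c)$ are ports. We find $\chi$ with the following properties.

- **(C1)** For each center $u$, the sum of $y(u,c)$ over admissible pairs $(u,c)$ is $1+O(L^{-2})$.
- **(C2)** For each port $v$, the sum of $y(u,\chi(v))$ over $u\in N(v)$ with $(u,\chi(v))$ admissible is $\mu(v)+O(L^{-2})$.
- **(C3)** For each $u$ and each $c\ne\chi(u)$, we have $\sum_{u'\in N(u)}y(u',c)\le2L^{-2}$.

For (C1), condition on $\chi(u)$. Let $Y_u$ be the sum of $y(u,c)$ over those $c\neq\chi(u)$ for which $S(u,c)$ consists of ports. This is the sum in (C1) whenever $u$ is a center. For such a color $c$ and a set $S\subseteq N(u)$ with $|S|\le k$, the probability that $S(u,c)=S$ and all of $S$ are ports is $p^{|S|}(1-O(\Delta p))$. Hence $\mathbb EY_u=1+O(L^{-2})$ by (5). Treat the colors of a neighbor $v$ and of $N(v)\setminus\{u\}$ as one variable. These at most $\Delta$ variables are independent, and changing one changes at most two terms of $Y_u$.

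For (C2), condition on $v$ being a port of color $c$. The colors remain independent. The terms for different $u\in N(v)$ depend on disjoint sets of vertices, because there is no short cycle. Fix $S\subseteq N(u)$ with $v\in S$ and $|S|\le k$. The vertex $u$ is uncolored with probability $1/2+O(p)$, and is a colored center with probability $O(\Delta p)$. Thus the probability that $S(u,c)=S$ and $(u,c)$ is admissible is
$$p^{|S|-1}\bigl(1/2+O(L^{-2})\bigr).$$
Since $qp=1/2$, equation (5) shows that the term for $u$ has mean $x_{uv}(1+O(L^{-2}))$.

For (C3), condition on a value of $\chi(u)$ other than $c$. The terms are independent and each has mean at most $1/q$. So the sum has mean at most $L^{-2}$.

In all three cases, (2) applies with $N=\Delta$, $M=2\Delta^{-4/5}$, and $t=L^{-2}$. It gives failure probability at most $2\exp(-\Delta^{1/2}/2)$. We obtain (C1)–(C3) by resampling.

**Removing conflicts between centers.** Fix $\chi$. *Draw* each admissible pair $(u,c)$ independently with probability $Ly(u,c)$. *Keep* a drawn pair if no pair $(u',c)$ with $u'\in N(u)$ was drawn. By (C3), a drawn pair is kept with probability at least $1-2/L$. Each kept pair gives the star $\{u\}\cup S(u,c)$.

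The number of stars at a center is a sum of independent indicators, one per color, with mean $L+O(1)$. The number at a port $v$ is a sum of indicators, one per neighbor, with mean $\mu(v)L+O(1)$. These are also independent, since no pair $(v,c)$ is drawn and there is no short cycle. By (1) and resampling, we make all these numbers lie within $L^{2/3}$ of their means.

An edge of $G$ joining a center to a port belongs to at most one star, since the port has only one color. A cycle of length $j$ in the star system would therefore give a closed trail of length at most $2j$ in $G$. So the system has no cycle of length at most 5, and Lemma 1 applies with margin $\eta/2$.

**The groups.** Ports retain their colors. Each center takes the color of its selected star. No two adjacent ports have the same color, and neither do two adjacent centers.

A center $u$ of color $c$ has exactly $|S(u,c)|$ neighbors of its color. This number is $\underline d(u)$ or $\overline d(u)$, because $y(u,c)>0$. A port has one neighbor of its color for each selected star containing it. Hence every nonempty color class is a feasible group. □

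### 5.2 Splitting the Graph

**Lemma 3.** *Fix $k$ and $\alpha,\eta\in(0,1]$. Let $\Delta_*$ be sufficiently large, with $2\le2K\le\Delta_*^{1/20}$ and $\Delta^{\alpha/20}>2\Delta_*^4$. Suppose that $G$ has codegree at most $\Delta^{1-\alpha}$ and has a $(\Delta,K,\eta)$-factor for a $k$-profile.*

*Then, in expected polynomial time, we can find $\Delta'\in(\Delta_*,\Delta_*^4]$ and partition $V$ into at most $2\Delta/\Delta'$ sets. Each set induces a graph with a $(\Delta',2K,\eta/2)$-factor and no cycle of length at most 10.*

*Proof.* Call a cycle *short* if its length is at most 10.

**One split.** Consider a graph with degree bound $\Delta_i$ and weights at most $K_i/\Delta_i$. Put its vertices independently and uniformly into $q$ parts, and multiply the weights inside the parts by $q$. Write $D=\Delta_i/q$ and $\xi=D^{-1/4}$.

Let $I_v$ be the event that the degree of $v$ in its part exceeds $(1+\xi)D$, or that its load changes by more than $\xi$. If $K_i\le D^{1/4}$ and $D$ is large, (1) gives $\Pr[I_v]\le\exp(-D^{1/5})$. If no $I_v$ occurs, the parts have parameters $\Delta_{i+1}=(1+\xi)D$ and $K_{i+1}=(1+\xi)K_i$, and the margin drops by at most $\xi$.

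**The first split.** Take $q=\lceil\Delta^{1-\alpha/20}\rceil$ and $t=\lceil22/\alpha\rceil$. Let $J_v$ be the event that the short cycles through $v$ inside its part cover more than $9t$ vertices.

If $J_v$ occurs, we can enlarge $X=\{v\}$ in $t$ steps as follows. Choose one of these cycles that leaves $X$, and add to $X$ a maximal path $w_1\cdots w_j$ of the cycle outside $X$. Here $1\le j\le9$, and both ends of the path attach to $X$. The last vertex $w_j$ is a common neighbor of two distinct earlier vertices. So there are $O(\Delta^{j-\alpha})$ choices for the path, and each lies in the part of $v$ with probability $q^{-j}$. A union bound over all $t$ steps gives
$$\Pr[J_v]\le\Bigl(O(1)\sum_{j=1}^9\Delta^{j-\alpha}q^{-j}\Bigr)^t=O(\Delta^{-\alpha t/2})=O(\Delta^{-11}).$$
Each event shares variables with $O(\Delta^{10})$ others. The Moser–Tardos theorem lets us avoid all $I_v$ and $J_v$. Each vertex then lies on $O(1)$ short cycles of its part, and the degree bound still exceeds $\Delta_*^4$.

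**Later splits.** While $\Delta_i>\Delta_*^4$, split every part with $q=\lceil\Delta_i^{2/3}\rceil$. Besides the events $I_v$, declare it bad for a short cycle to stay in one part. This has probability at most $q^{-2}\le\Delta_i^{-4/3}$. Each bad event involves $O(\Delta_i)$ vertices. The events sharing a variable with it therefore have total probability
$$O(\Delta_i^{-1/3})+O(\Delta_i^2)\exp(-D^{1/5})\le1/4.$$
So the second split destroys all short cycles.

In these later splits, $\Delta_i^{1/4}\le\Delta_{i+1}\le\Delta_i^{1/2}$. Thus the final bound $\Delta'$ lies in $(\Delta_*,\Delta_*^4]$, and the errors $\xi$ of all splits sum to $O(\Delta_*^{-1/4})\le\eta/2$. In particular, $\prod(1+\xi)\le2$. It follows inductively that $K_i\le2K\le D^{1/4}$ at each split, as required. The number of parts is at most $\prod q\le2\Delta/\Delta'$. □

### 5.3 GroupPart and Performance Analysis

**Theorem 2 (Partition into feasible groups).** *For every integer $k\ge1$ and all $\alpha,\eta\in(0,1]$, there are $\gamma,C,\Delta_0>0$ with the following property. Let $\Delta\ge\Delta_0$ and $1\le K\le\Delta^\gamma$. Suppose that $G$ has maximum degree at most $\Delta$, codegree at most $\Delta^{1-\alpha}$, and a $(\Delta,K,\eta)$-factor for a $k$-profile.*

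*Then $V$ can be partitioned into at most $CK^{80k}\Delta$ feasible groups, and such a partition can be found in expected polynomial time.*

*Proof.* Let $\gamma=\alpha/(2000k)$. Let $\Delta_*$ be the maximum of $(2K)^{20k}$ and a sufficiently large constant. For large $\Delta_0$, Lemma 3 applies. Since $2K\le(\Delta')^{1/(20k)}$, Lemma 2 applies to each resulting part. The number of groups is at most
$$(2\Delta/\Delta')(\Delta')^2\le2\Delta\Delta_*^4=O(K^{80k}\Delta).$$
Every load is at least $\eta$, so $n\ge\eta\Delta/K$. Hence all parameters used are polynomial in $n$. □

Taking $x_e=(j+\tfrac12)/\Delta$ gives an induced version of Tutte's theorem.

**Corollary 1.** *Fix an integer $j\ge0$ and $\alpha\in(0,1]$. For large $\Delta$, the vertices of every $\Delta$-regular graph of codegree at most $\Delta^{1-\alpha}$ can be partitioned into $O(\Delta)$ sets, each inducing a graph with all degrees in $\{j,j+1\}$.*

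For unequal intervals, a partition need not exist. For example, take a regular bipartite graph with intervals $[1,2]$ on one side and $[3,4]$ on the other. Counting the edges inside groups from each side gives a contradiction. This obstruction disappears if some users may join several groups.

**Theorem 3 (Every initiator).** *For every integer $k\ge1$ and $\alpha\in(0,1]$, there are $\gamma,C,\Delta_0>0$ with the following property. Let $\Delta\ge\Delta_0$ and $1\le R\le\Delta^\gamma$. Suppose that all degrees of $G$ lie in $[\Delta/R,\Delta]$ and its codegree is at most $\Delta^{1-\alpha}$.*

*Then, for every $k$-profile with slack, we can find at most $CR^{160k+1}\Delta$ feasible groups covering $V$ in expected polynomial time.*

*Proof.* Put $\mu(v)=\underline d(v)+\frac12$ and $N=\lceil20k^2R\rceil$. Define
$$p_v^*=\frac{\deg v}{2\mu(v)\Delta}\in\Bigl[\frac1{2kR},1\Bigr],\qquad p_v=\frac{\lceil Np_v^*\rceil}N.$$
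Then $1\le p_v/p_v^*\le1+1/(10k)$. Each vertex independently joins a uniformly random collection of exactly $Np_v\ge1$ of the sets $V_1,\dots,V_N$. These sets cover $V$. Give each edge the weight
$$x_{uv}=\frac1{2\Delta p_up_v}\le\frac{2k^2R^2}\Delta.$$
For all $v$ and $j$,
$$\mathbb E\sum_{u\in N(v)\cap V_j}x_{uv}=\frac{\deg v}{2\Delta p_v}=\mu(v)\frac{p_v^*}{p_v}\in\Bigl[\mu(v)-\frac1{10},\ \mu(v)\Bigr].$$
By (1) and resampling, we make all these sums lie within $1/10$ of their means. Each $G[V_j]$ then has a $(\Delta,2k^2R^2,1/4)$-factor. Take $\gamma$ to be one third of the exponent in Theorem 2, and apply that theorem to each $G[V_j]$. □

Thus every initiator lies in a group that we can find. Moreover, for nonnegative vertex weights $w$ and bounded $R$, the heaviest group in the cover has weight $\Omega(w(V)/\Delta)$. This is an $O(\Delta)$-approximation for the no-initiator variant of DCSGQ on these instances. We do not claim the weight guarantee and the initiator constraint simultaneously.

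## 6 HYBRID APPROACH (GROUPFIND)

An arbitrary graph may have very unequal degrees and large codegree. `GroupFind` first searches exhaustively for a small feasible group. If there is none, the graph excludes a fixed complete bipartite subgraph, and we extract an induced subgraph to which Theorem 3 applies.

We twice use the following fact. If $Z\le n^2$ and $\mathbb EZ\ge n^{-O(1)}$, then $\Pr[Z>0]\ge n^{-O(1)}$. Repetition therefore finds an outcome with $Z>0$ in expected polynomial time.

**Lemma 4.** *For all integers $r,s\ge2$, there is $C$ with the following property. Let $G$ have no $K_{s,s}$ subgraph, maximum degree $\Delta\ge4$, and average degree at least $C\log\log\Delta$. Then, in expected polynomial time, we can find a subgraph $F$, not necessarily induced, with maximum degree at most $100r$ and average degree at least $r/2$.*

*Proof.* Let $d$ be a quarter of the average degree, rounded down. Take a bipartite subgraph with at least half the edges, and peel it to minimum degree at least $d$. Name its sides $U,W$ so that $|U|\ge|W|$, and keep exactly $d$ edges at each vertex of $U$. In the resulting graph, vertices of $W$ of degree at most $d/4$ meet at most a quarter of the edges.

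**Choosing a degree class.** Put $\kappa=1/(8rs)$, $M_0=d/4$, and $M_i=M_{i-1}^{1/(1-\kappa)}$. Classify the other vertices of $W$ by the interval $(M_{i-1},M_i]$ containing their degree. There are at most $\ell=\lceil\kappa^{-1}\log\log\Delta\rceil$ classes.

For each $u\in U$ and each class, divide the neighbors of $u$ in that class into disjoint *blocks* of size $rs$, discarding fewer than $rs$. Call $u$ the *owner* of these blocks. For large $C$ we have $rs\ell\le d/4$, so the blocks account for at least half of all edges.

Some nonempty class $W^*$, with upper endpoint $M$, therefore has at least half of its edges in blocks. It contains at least $|W^*|M^{1-\kappa}/(2rs)$ blocks, and each of its vertices lies in at most $M$. Since $M\ge d/4$, we can make $M$ as large as needed by increasing $C$.

**Reducing overlaps.** Call a pair in $W^*$ *heavy* if it lies in more than $M^{1-1/(2s)}$ blocks. A vertex has at most $rsM^{1/(2s)}$ heavy partners. Every $s$-set lies in fewer than $s$ blocks, since there is no $K_{s,s}$. Hence only $O(|W^*|M^{1/2})$ blocks contain a vertex together with $s$ of its heavy partners. Discard these blocks, which are fewer than half.

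In each remaining block, the heavy pairs form a graph of maximum degree below $s$. Greedily shrink the block to $r$ vertices with no heavy pair. Then repeatedly delete any vertex lying in fewer than $M^{1-2\kappa}$ blocks, together with its blocks. This loses fewer than $|W^*|M^{1-2\kappa}$ blocks, so a nonempty family $\mathcal B$ remains. Each remaining vertex $w$ lies in $b(w)\in[M^{1-2\kappa},M]$ blocks, and each pair lies in at most $M^{1-1/(2s)}$.

**Sampling.** Keep each remaining vertex $w$ independently with probability $p_w=b(w)/M$. If all vertices of a block $B$ are kept, *choose* $B$ independently with probability
$$\frac rM\prod_{w\in B}p_w^{-1}\le rM^{1/(4s)-1}\le1.$$
Overall, each block is chosen with probability $r/M$. The numbers of kept vertices and chosen blocks both have mean $m=r|\mathcal B|/M\ge1/n$. Join the vertices of each chosen block to its owner.

Condition on $B$ being chosen. Another block $B'$ is then chosen with probability $(r/M)\prod_{w\in B\cap B'}p_w^{-1}$. Fix $w\in B$. The blocks meeting $B$ only in $w$ contribute at most $r$ to the expected degree of $w$. The other blocks $B'\ne B$ through $w$ contribute at most
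$$rM^{1-1/(2s)}\cdot rM^{1/(4s)-1}\le1.$$
So $w$ has expected degree at most $r+2\le3r$. The owner of $B$ has at most $d/r$ blocks, which are pairwise disjoint. Its expected degree is at most $r(1+d/M)\le5r$.

Obtain $F$ by deleting all vertices of degree above $100r$ and then all isolated vertices. By Markov's inequality, $\mathbb E|E(F)|\ge0.9rm$, while $\mathbb E|V(F)|\le2m$. Thus $Z=|E(F)|-r|V(F)|/4$ has mean at least $0.4rm$. Any outcome with $Z>0$ gives the required subgraph. □

The vertices of $F$ may span many additional edges of $G$. The next lemma deals with them.

**Lemma 5.** *Fix $s\ge2$, $\gamma\in(0,1]$, and $\Delta_0$, and let $r$ be sufficiently large. Suppose that $G$ has no $K_{s,s}$ and we are given a subgraph $F$ as in Lemma 4. Then, in expected polynomial time, we can find $\Delta'\ge\Delta_0$ and a nonempty induced subgraph of $G$ with no 4-cycle and all degrees in $[(\Delta')^{1-\gamma},\Delta']$.*

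*Proof.* Put $\beta=1/(4s)$ and $\zeta=\beta\gamma/2$.

**Removing large degrees.** Start with $V_0=V(F)$ and $n_0=|V_0|$. Let $d_i=2|E(G[V_i])|/n_0$. Form $V_{i+1}$ by deleting the vertices whose degree in $G[V_i]$ exceeds $d_i^{1+\zeta}$. There are at most $d_i^{-\zeta}n_0$ of them. Stop at the first $i$ with $d_{i+1}\ge d_i/2$.

We claim that $d_j\ge r/4$ throughout. This holds for $j=0$. If it holds for some $j\le i$, then the earlier values decreased by a factor of more than 2 at each step. So for large $r$,
$$|V_0\setminus V_{j+1}|\le\frac{(r/4)^{-\zeta}}{1-2^{-\zeta}}\,n_0\le\frac{n_0}{800}.$$
These vertices meet at most $rn_0/8$ of the at least $rn_0/4$ edges of $F$. Hence $d_{j+1}\ge r/4$, proving the claim. In particular, the process stops.

Let $D=d_i^{1+\zeta}\ge r/4$. The graph $G_1=G[V_{i+1}]$ has maximum degree at most $D$ and average degree at least $D^{1-\zeta}/2$. Let $n_1$ be its number of vertices.

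**Removing 4-cycles.** By the Kővári–Sós–Turán theorem [12], a $K_{s,s}$-free bipartite graph with at most $D$ vertices per side has $O(D^{2-1/s})$ edges. Apply this to disjoint copies of the neighborhoods of the two ends of an edge. It follows that $G_1$ has $O(n_1D^{3-1/s})$ four-cycles.

Keep each vertex independently with probability $p=D^{\beta-1}$. The expected number of kept edges is at least $n_1pD^{\beta-\zeta}/4$. Obtain $G_2$ by deleting every kept vertex that has more than $20D^\beta$ kept neighbors or lies on a kept 4-cycle.

By Markov's inequality, the first rule destroys a kept edge with probability at most $1/5$. The expected number of edges destroyed by the second rule is
$$O\bigl(n_1D^{3-1/s}p^4(3+pD)\bigr)=O(n_1p).$$
Thus $\mathbb E|E(G_2)|\ge n_1pD^{\beta-\zeta}/6$ for large $r$, and $\mathbb E|V(G_2)|\le n_1p$. By repetition we find an outcome with $|E(G_2)|>|V(G_2)|D^{\beta-\zeta}/12$. Peeling gives a nonempty induced subgraph of minimum degree at least $D^{\beta-\zeta}/12$. For large $r$, it satisfies the lemma with $\Delta'=20D^\beta$. □

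**Theorem 4 (Arbitrary graphs).** *For every integer $k\ge1$, there is $C$ with the following property. Given a graph of maximum degree $\Delta\ge4$ and average degree at least $C\log\log\Delta$, together with any $k$-profile with slack, we can find a feasible group in expected polynomial time.*

*Proof.* Test all sets of at most $2k$ vertices, and return a feasible one if there is any. Suppose there is none. Then all lower bounds lie in $\{1,\dots,k-1\}$.

We claim that $G$ has no $K_{s,s}$ for $s=k4^k$. Otherwise, its two sides contain sets $X$ and $Y$ of size $4^k$ on which $\underline d$ is constant, say equal to $a$ and $b$ respectively. By Ramsey's theorem, each contains a clique or an independent set of size $k$. A clique gives a feasible group of size $a+1$ or $b+1$. If both contain independent sets, then $b$ independent vertices of $X$ and $a$ independent vertices of $Y$ form a feasible group. Either case is a contradiction.

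Take $\gamma$ and $\Delta_0$ from Theorem 3 with $\alpha=1/2$. Then take $r$ from Lemma 5 and $C$ from Lemma 4. The two lemmas produce an induced subgraph of codegree at most 1 that meets the degree conditions of Theorem 3. Return any group of its cover. □

## 7 TIGHTNESS RESULTS

**Slack.** By Theorem 1, slack cannot be dropped from Theorem 3. For large $\Delta$, every hard instance in Theorem 1 becomes feasible, and solvable in expected polynomial time, once each user accepts one more friend.

**Density.** Pyber, Rödl, and Szemerédi [19] proved two facts. First, there are $n$-vertex graphs of average degree $\Omega(\log\log n)$ with no 3-regular subgraph. Second, for an absolute constant $c$, every graph of maximum degree $D\geq 2$ and average degree at least $c\log D$ has a 3-regular subgraph.

Fix $j\ge2$ with $j\ge c\log(j+1)$, and give every vertex of the first graph the interval $[j,j+1]$. By the second fact, there is no feasible group. Hence the order $\log\log\Delta$ in Theorem 4 is optimal for all $k\ge j+1$, even for existence.

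**Codegree.** Theorem 3 needs some assumption of local sparsity. In a complete graph, give the initiator the interval $[1,2]$ and everyone else $[3,4]$. No feasible group contains the initiator.

**Number of groups.** A feasible group has maximum degree at most $k$, so it is $(k+1)$-colorable. There are $\Delta$-regular graphs of girth at least 5 with chromatic number $\Omega(\Delta/\log\Delta)$ [6]. Thus the $O(\Delta)$ bounds in Corollary 1 and in the regular case of Theorem 3 are optimal up to a factor $O(\log\Delta)$.

## 8 CONCLUSION

For bounded demands on regular graphs of large degree and small codegree, one unit of slack turns an NP-complete query into one that is always feasible and efficiently solvable. The underlying rounding theorem places every user whenever a spread fractional factor with a margin exists. It also yields feasible groups in arbitrary graphs at the optimal order of density. Our constants are large, and we make no claim about practical performance. We leave open whether $O(\Delta/\log\Delta)$ groups suffice in Corollary 1.
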